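# Norm Formats: Error-Free Addition and the Limits of Exact Subtraction Outside Floating-Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The signed IEEE P3109 formats keep the exactness properties of floating-point addition down to one bit of precision, where the positive values form a geometric progression. This raises the question of how much floating-point structure those properties need. We study it for symmetric value sets with an unbounded exponent range and a bounded number of values per binade.

For $r\ge2$, let $\kappa_r\in(1,2)$ solve $(\kappa-1)^{1/(r-1)}+(1-1/\kappa)^{1/(r-1)}=1$. Consider value sets that contain $r$ rationally independent numbers and that subtract positive values exactly whenever they are within a factor $\kappa$. We prove that such sets exist at arbitrarily high precision if and only if $\kappa\le\kappa_r$. The first threshold is the golden ratio $\varphi$. Above it, every sufficiently precise value set lies in a mixed-radix floating-point format. At it, we construct arbitrarily precise formats that lie in no such format, yet have an error-free transformation for round-to-nearest addition. Finally, FastTwoSum is exact under round-to-nearest and faithful under all faithful roundings in exactly three logarithmic number systems. Their bases are $2$, $\varphi$, and the plastic number.

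## 1 Introduction

The IEEE P3109 draft standard [9] defines floating-point (FP) formats whose precision $P$ can be as small as one bit. Chang, Park, Lim, and Nagarakatte [6] verified that FastTwoSum keeps its guarantees in all the signed formats. With ordered operands and no overflow, it returns the exact error of a round-to-nearest addition, and a faithful rounding of the error under the other modes. When the sum saturates, it returns the exact overflow error.

The case $P=1$ is curious. Such a format stores no significand bits, so it is a logarithmic number system, and yet its addition is error-free. The usual proofs of exactness rest on the fact that both operands are integer multiples of a common unit in the last place. We ask whether that unit is necessary. *How much exact arithmetic can a number system have if its values are incommensurable?*

**Norm formats.** We construct formats whose values are algebraic integers (Section 3). The simplest is the *golden format* $G_C$, which consists of the elements of $\mathbb Z[\varphi]$ whose norm has magnitude at most $C$, where $\varphi=(1+\sqrt5)/2$. For $C\ge100$, it has at most $2C+1$ values per binade, and its relative rounding error is at most $2/C$. We prove that the error of every round-to-nearest addition in $G_C$ is representable, and we give a short algorithm that computes it. Error-free addition therefore exists outside floating-point at arbitrarily high precision.

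**The limits of exact subtraction.** Sterbenz's lemma [17] says that two positive FP numbers within a factor $2$ have a representable difference. The golden format has this property with the factor $\varphi$. Our main theorem shows that $\varphi$ is the best possible factor, and finds the best factor $\kappa_r$ for every number $r$ of rationally independent values (Section 4).

| $r$ | 2 | 3 | 4 |
|---|---|---|---|
| $\kappa_r$, rounded | 1.618 | 1.282 | 1.133 |

Norm formats attain each $\kappa_r$. For any larger factor, no sufficiently precise value set with boundedly many values per binade has $r$ independent values. The precision needed does not depend on that bound, and the spacing may be arbitrarily irregular. For a factor above $\varphi$, such a set must lie in a mixed-radix FP format. For the factor $2$, this holds once the relative spacing is at most $2^{-10}$, as in binary16.

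**Low precision.** The precision hypothesis cannot be dropped. We classify the logarithmic systems that share both FastTwoSum guarantees of the one-bit formats (Section 5). Besides base $2$, there are exactly two, with bases $\varphi$ and the plastic number $\rho\approx1.325$. Of these two, only base $\varphi$ keeps the exact overflow error.

Apart from this statement on saturation, all results assume an unbounded exponent range. The proofs have not been machine-checked.

## 2 Background

**Value sets.** We describe a format by its values and ignore its encoding.

**Definition 1 (Value Set).** A *value set* is a set $F\subset\mathbb R$ with $0\in F=-F$ whose positive elements form a two-sided increasing sequence tending to $0$ and to $\infty$.

- $F$ is *$\varepsilon$-fine* if consecutive positive values have ratio at most $1+\varepsilon$. Equivalently, $F$ meets $[u,(1+\varepsilon)u]$ for every $u>0$.
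- $F$ is *$N$-bounded* if every interval $[u,2u]$ with $u>0$ contains at most $N$ values. It is *bounded* if this holds for some $N$.
- The *rank* of $F$ is the dimension of its span over $\mathbb Q$.
- $F$ has *Sterbenz ratio* $\kappa>1$ if $y-x\in F$ for all $x,y\in F$ with $0<x<y\le\kappa x$.

Binary FP with precision $P$ is $2^{1-P}$-fine and $(2^{P-1}+1)$-bounded, and it has Sterbenz ratio $2$. More generally, a *mixed-radix FP format with significand bound $B$* is a set
$$\{n\,q_e: n,e\in\mathbb Z,\ |n|\le B\},$$
where $q_e>0$ and every $q_{e+1}/q_e$ is an integer greater than $1$. Every such format has rank one.

**Rounding.** A *faithful rounding* of a real $u$ is $u$ itself if $u\in F$, and either of its two neighbors in $F$ otherwise. We write $\mathrm{RD}(u)$ for the largest value that is at most $u$. We write $\mathrm{RN}(u)$ for a nearest value, with ties broken arbitrarily.

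**Sumsets and lattices.** For a subset $A$ of an abelian group, $jA$ is the set of sums of $j$ elements of $A$, with repetition allowed. We use three standard facts.

1. *Kneser's theorem* [11]. If $A$ is finite and nonempty and $H=\{h:h+jA=jA\}$, then $|jA|\ge j|A+H|-(j-1)|H|$.
2. *Triangulations.* Any $n$ points that affinely span $\mathbb R^r$ are the vertices of a triangulation with at least $n-r$ simplices of dimension $r$. To see this, start with one simplex and insert the other points one at a time. Each insertion increases the number of simplices.
3. *Covering radius.* In a fixed finite-dimensional normed space, consider the lattices of a fixed covolume that have no nonzero vector of norm less than $1$. Their covering radii have a common upper bound. This follows from Minkowski's second theorem [5], which bounds the product of the successive minima.

## 3 The Norm Formats

The binary numbers of precision $P$ are the $x\in\mathbb Z[1/2]$ with $|x|\,|x|_2<2^P$, where $|\cdot|_2$ is the 2-adic absolute value. We replace $|x|_2$ by the size of the algebraic conjugates of $x$.

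### 3.1 Construction and Exact Subtraction

Let $\mathbb K\subset\mathbb R$ be a number field of degree $r\ge2$, such as $\mathbb Q(2^{1/r})$, and let $\mathcal O$ be its ring of integers. Let $\|x\|$ be the maximum of $|\sigma(x)|$ over the $r-1$ embeddings $\sigma:\mathbb K\to\mathbb C$ other than the inclusion. The norm of a nonzero $x\in\mathcal O$ is a nonzero integer, so
$$|x|\,\|x\|^{r-1}\ge1. \tag{1}$$

**Definition 2 (Norm Format).** For $C\ge1$, let $F_C=\{x\in\mathcal O:|x|\,\|x\|^{r-1}\le C\}$.

Throughout this subsection, $\alpha=1/(r-1)$. We first show that $C$ plays the role of $2^P$.

**Lemma 3 (Precision).**

(a) Distinct elements of $F_C\cap[u,\infty)$, where $u>0$, differ by at least $u/(2^{r-1}C)$.

(b) There is a constant $R$, depending only on $\mathbb K$, such that $F_C$ is an $\varepsilon$-fine value set whenever $0<\varepsilon\le1$ and $C\ge4R^r/\varepsilon$.

*Proof.* (a) Two such elements satisfy $\|x-y\|\le2(C/u)^\alpha$. Apply (1) to $x-y$.

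(b) The Minkowski embedding $x\mapsto(x,x^*)$ makes $\mathcal O$ a lattice in $\mathbb R\times V$. Here $V$ is a real normed space of dimension $r-1$ with $\|x^*\|=\|x\|$. Give the product the maximum norm.

For $h>0$, consider the lattice of points $(x/h,\,h^\alpha x^*)$. Its covolume does not depend on $h$, and by (1) it has no nonzero vector of norm less than $1$. Its covering radius is therefore at most some $R$ that does not depend on $h$.

Given $u>0$, take $h=\varepsilon u/(2R)$. Then some $x\in\mathcal O$ satisfies $|x-(1+\varepsilon/2)u|\le Rh$ and $\|x\|\le Rh^{-\alpha}$. This $x$ lies in $[u,(1+\varepsilon)u]$, and
$$|x|\,\|x\|^{r-1}\le 2uR^{r-1}/h=4R^r/\varepsilon\le C.$$
By (a), $F_C$ has no accumulation point other than $0$. ∎

Part (a) shows that $F_C$ is $(2^{r-1}C+1)$-bounded. For large $C$, it contains a basis of $\mathcal O$ and so has rank $r$. Now define
$$f_\alpha(\kappa)=(\kappa-1)^\alpha+(1-1/\kappa)^\alpha .$$
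This function is increasing, with $f_\alpha(1)=0$ and $f_\alpha(2)>1$. Let $\kappa_r\in(1,2)$ be the solution of $f_{1/(r-1)}(\kappa)=1$. Since $f_1(\kappa)=\kappa-1/\kappa$, we have $\kappa_2=\varphi$.

**Theorem 4 (Exact Subtraction).** If $x,y\in F_C$ and $0<x<y\le\kappa_r x$, then $y-x\in F_C$.

*Proof.* The triangle inequality gives
$$(y-x)^\alpha\|y-x\|\le C^\alpha(y-x)^\alpha(x^{-\alpha}+y^{-\alpha})=C^\alpha f_\alpha(y/x)\le C^\alpha .$$
Raise both sides to the power $r-1$. ∎

### 3.2 Error-Free Addition in the Golden Format

Take $\mathbb K=\mathbb Q(\sqrt5)$. Write $x'$ for the conjugate of $x$, and put $\mathrm{Nm}(x)=xx'$. The norm format is then
$$G_C=\{x\in\mathbb Z[\varphi]:|\mathrm{Nm}(x)|\le C\}=\{i+j\varphi: i,j\in\mathbb Z,\ |i^2+ij-j^2|\le C\}.$$
It contains $1$ and $\varphi$, so it lies in no mixed-radix FP format. Multiplication by the units $\pm\varphi^k$ is exact in $G_C$. **We assume $C\ge100$ throughout this subsection.**

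**Lemma 5 (Rounding Error Bound).** Every real $u$ satisfies $|\mathrm{RN}(u)-u|\le2|u|/C$.

*Proof.* Consider the lattice of points $(x,x')$. The parallelogram spanned by the basis $\varphi^k,\varphi^{k+1}$ fits in an axis-parallel box of width $\varphi^{k+2}$ and height $\varphi^{1-k}$.

Take any closed axis-parallel box of area at least $\varphi^4$, and choose $k$ so that its width lies in $[\varphi^{k+2},\varphi^{k+3})$. The box then contains a translate of the parallelogram, and hence a lattice point.

For $u>0$, apply this to the box
$$|x-u|\le 2u/C,\qquad |x'|\le \frac{C}{u(1+2/C)}.$$
Its area is $8/(1+2/C)>7>\varphi^4$, and each of its lattice points has $x\in G_C$. The case $u<0$ is symmetric. ∎

**Lemma 6 (Gaps Are Units).** If $x<y$ are consecutive positive elements of $G_C$, then $y-x$ is a unit.

*Proof.* Put $z=y-x$. Lemma 5 at the midpoint gives $z\le4x/(C-2)$, so $z^2\le x^2/C$.

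Suppose that $z$ is not a unit. The identity $4\,\mathrm{Nm}(i+j\varphi)=(2i+j)^2-5j^2$ shows that every norm is $0$ or $\pm1$ modulo $5$. Hence $z|z'|\ge4>\varphi^2$, and the interval $(1/|z'|,\,z)$ contains powers $\varphi^k$ with $k$ of both parities. Choose such a power $v$ for which $v'=\pm1/v$ has the sign of $z'$.

Let $w=x+v$. Then $x<w<y$, and $w'$ lies strictly between $x'$ and $y'$. If $|w'|\le|y'|$, then $|\mathrm{Nm}(w)|\le C$. Otherwise $|x'|=|w'|+1/v$, and
$$|\mathrm{Nm}(w)|=x|x'|-\frac xv+v|w'|\le C-\frac xv+\frac{vC}{x}\le C,$$
because $v^2\le x^2/C$. In both cases $w\in G_C$, which contradicts the choice of $x$ and $y$. ∎

These two lemmas take the place of the common unit in the last place.

**Lemma 7 (Representable Error).** If $a,b\in G_C$ and $s=\mathrm{RN}(a+b)$, then $\delta=a+b-s\in G_C$.

*Proof.* By symmetry, assume $a\ge|b|$. The cases $\delta=0$ and $s=a$ are immediate, so we exclude them. Then $b\ne0$ and $a+b>0$.

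Lemma 5 gives $s>0$, $|\delta|\le4a/C$, and $|\delta|\le 2s/(C-2)\le3s/C$. Since $a$ is a candidate for the rounding, we also have $|\delta|\le|b|$. Now
$$|\mathrm{Nm}(\delta)|\le C|\delta|\Big(\frac1{|b|}+\frac1a+\frac1s\Big)\le C\,\frac{|\delta|}{|b|}+7 .$$
This proves the claim when $|\delta|\le(1-7/C)|b|$.

In the remaining case, $|b|<4a/(C-7)$, and therefore
$$0\le|b|-|\delta|<7|b|/C<a/(3C).$$
Let $I$ be the open interval of radius $|\delta|$ about $a+b$. It contains no value, $s$ is one of its endpoints, and $a$ is at distance $|b|-|\delta|$ from it. By Lemma 3(a) with $u=2a/3$, no other value is closer than $a/(3C)$ to $a$. So $s$ is the endpoint of $I$ farther from $a$, and $a$ and $s$ are consecutive values.

By Lemma 6, $z=s-a$ is a unit. Put $c=b/z\in\mathbb Z[\varphi]$, so that $\delta/z=c-1$. Neither $c$ nor $c'$ equals $1/2$, since $1/2\notin\mathbb Z[\varphi]$. The position of $a+b$ between $a$ and $s$ thus gives $1/2<c<1$. It suffices to show that $|\mathrm{Nm}(c-1)|\le|\mathrm{Nm}(c)|$.

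If $c'>1/2$, then $|c-1|<|c|$ and $|c'-1|<|c'|$, and we are done. If $c'<1/2$, then $\mathrm{Nm}(c-1)>0$, and $\mathrm{Nm}(2c-1)$ is a negative integer. Hence
$$2\,\mathrm{Nm}(c)+2\,\mathrm{Nm}(c-1)=\mathrm{Nm}(2c-1)+1\le0,$$
which gives $0<\mathrm{Nm}(c-1)\le-\mathrm{Nm}(c)$. ∎

To compute $\delta$, we must work within the Sterbenz ratio $\varphi$. We do so by splitting the largest quantity with the identity $1=\varphi^{-1}+\varphi^{-2}$. Below, $\oplus$ and $\ominus$ are the round-to-nearest operations of $G_C$. Swapping and negating reduces any pair of inputs to the case $a\ge|b|$.

**Definition 8 (GoldenTwoSum).** Given $a,b\in G_C$ with $a\ge|b|$, compute $s$ and $t$ as follows.

1. Set $s\leftarrow a\oplus b$.
2. If $b\ge0$, set $(X,Y,Z)\leftarrow(s,a,b)$. Otherwise set $(X,Y,Z)\leftarrow(a,\max(s,-b),\min(s,-b))$.
3. If $X\le\varphi Y$, set $d\leftarrow(X\ominus Y)\ominus Z$. Otherwise set $d\leftarrow(\varphi^{-1}X\ominus Y)\oplus(\varphi^{-2}X\ominus Z)$.
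4. If $b\ge0$, set $t\leftarrow-d$. Otherwise set $t\leftarrow d$.

**Theorem 9 (Error-Free Addition).** For $C\ge100$ and any tie-breaking rule, GoldenTwoSum returns $s,t\in G_C$ with $s=\mathrm{RN}(a+b)$ and $s+t=a+b$.

*Proof.* We have $X\ge Y\ge Z\ge0$. The number $X-Y-Z$ equals $-\delta$ if $b\ge0$ and $\delta$ otherwise, so it is representable by Lemma 7. It therefore suffices to show that the parenthesized operations in step 3 are exact.

In the first branch, this is Theorem 4. In the second branch, $Y<\varphi^{-1}X$. Since $|\delta|\le4a/C\le0.04X$, we get
$$Y\ge0.48X>\varphi^{-2}X,\qquad \varphi^{-3}X<(\varphi^{-2}-0.04)X<Z\le Y<\varphi^{-1}X .$$
So $Y$ is within a factor $\varphi$ of $\varphi^{-1}X$, and $Z$ is within a factor $\varphi$ of $\varphi^{-2}X$. Theorem 4 applies to both subtractions. ∎

## 4 Analysis of Exact Subtraction

We now show that the ratios in Theorem 4 are optimal. The proof tracks the small differences between values. Exact subtraction forces sums of these differences to reappear as differences at smaller magnitudes. When the ratio exceeds $\kappa_r$ and the rank is at least $r$, there are too many such sums for a bounded value set to hold.

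In the lemmas of this section, $F$ is an $\varepsilon$-fine value set with Sterbenz ratio $\kappa\in(1,2]$, and
$$L=\frac{\kappa+1}{\kappa-1}\ge3,\qquad \varepsilon\le\frac1{2L}.$$
For $T>0$, let $\Gamma(T)$ be the additive group generated by $F\cap[T,\infty)$. This group can only grow as $T$ decreases. Let
$$D(T)=\{y-x:\ x,y\in F\cap[T,LT],\ |y-x|\le L\varepsilon T\}.$$
The set $D(T)$ is finite and symmetric, and it contains $0$. If $F$ is $N$-bounded, then
$$|D(T)|<M^2,\qquad\text{where } M=N\lceil\log_2L\rceil. \tag{2}$$

### 4.1 Propagation of Differences

**Lemma 10 (Generators).** The set $D(T)$ generates $\Gamma(T)$. Moreover, $|D(T)|\ge5$ and $\max D(T)\ge\varepsilon T$.

*Proof.* Let $y\in F$ satisfy $y\ge LT/(1+\varepsilon)$, and choose $x\in F\cap[y/\kappa,(1+\varepsilon)y/\kappa]$. Then $x\ge y/2\ge T$, and
$$y-x\ge LT\Big(\frac1{1+\varepsilon}-\frac1\kappa\Big)\ge T\Big(1+\frac1\kappa-L\varepsilon\Big)\ge T .$$
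The Sterbenz ratio gives $y-x\in F$. So $y$ is the sum of two smaller elements of $F\cap[T,\infty)$. By induction, $F\cap[T,LT]$ generates $\Gamma(T)$.

Consecutive values in $[T,LT]$ differ by an element of $D(T)$. All these values therefore lie in one class $c$ modulo the group generated by $D(T)$. Decomposing some $y\in F\cap[LT/(1+\varepsilon),LT]$ as above gives $c=2c$. Hence $c=0$, which proves the first claim.

Finally, take $x_0\in F\cap[T,(1+\varepsilon)T]$. Its next two successors lie within $3\varepsilon T$ of it. So does the first value that is at least $x_0+\varepsilon T$. This proves the other two claims. ∎

**Definition 11 (Propagation).** $F$ is *$(m,k)$-propagating* if, for every $T>0$, each element of $kD(T)$ of magnitude at most $L\varepsilon T/m$ belongs to $D(T/m)$.

Since $0\in D(T)$, the property passes from $k$ to every smaller number of summands. The thresholds $\kappa_r$ enter through the next lemma.

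**Lemma 12 (Propagation Rate).** Let $\alpha>0$ satisfy $f_\alpha(\kappa)>1$, and let $c>0$. There are integers $m\ge3$ and $k\ge cm^\alpha$, and a number $\varepsilon\in(0,1/(2L)]$, such that every $\varepsilon$-fine value set with Sterbenz ratio $\kappa$ is $(m,k)$-propagating.

*Proof.* Choose $\lambda\in(1,\kappa)$ with $f_\alpha(\lambda)>1$. Put $p_1=\lambda-1$ and $p_2=1-1/\lambda$. Then $0<p_2<p_1<1$, and $p_1^\gamma+p_2^\gamma=1$ for some $\gamma>\alpha$. For any $h>0$, the numbers $h/p_2$ and $h/p_1$ have ratio $\lambda$ and difference $h$.

We build a binary tree whose nodes carry positive labels. The root has label $2/m$, where $m\ge3$ is large enough that $2/m\le p_1p_2$. A node with label $h\le p_1p_2$ has two children, with labels $h/p_1$ and $h/p_2$. Every other node is a leaf. The tree is finite, and its leaves have labels in $(p_1p_2,\,p_1]$.

At each inner node, the quantity $h^{-\gamma}$ is the sum of the same quantity over the two children. The number $k$ of leaves is therefore at least $(p_1p_2m/2)^\gamma$. Since $\gamma>\alpha$, we can fix $m$ so that $k\ge cm^\alpha$. From now on, the constants in $O(\cdot)$ depend only on $\kappa$, $\lambda$, and $m$.

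By scaling, assume $T=1$. Assign an arbitrary element of $D(1)$ to each leaf. We claim the following for small $\varepsilon$. At each node, with label $h$, there are $u,v\in F$, both equal to $h+O(\varepsilon)$, such that $v-u$ is the sum of the elements assigned to the leaves of its subtree.

At a leaf, write the assigned element as $x_2-x_1$ with $x_1,x_2\in F\cap[1,L]$. Choose $y\in F$ with $y=x_1+h+O(\varepsilon)$. Both ratios $y/x_i$ equal $1+h/x_1+O(\varepsilon)$, and
$$1+p_1p_2/L\le1+h/x_1\le\lambda .$$
So both ratios lie in $(1,\kappa)$ for small $\varepsilon$. Take $u=y-x_2$ and $v=y-x_1$.

At an inner node, let $(u_i,v_i)$ be the pair at the child with label $h/p_i$. Take $u=u_2-v_1$ and $v=v_2-u_1$. In each subtraction the operands have ratio $\lambda+O(\varepsilon)$, so $u,v\in F$. Both are $h+O(\varepsilon)$, and $v-u=(v_1-u_1)+(v_2-u_2)$. This proves the claim.

At the root, $u$ and $v$ equal $2/m+O(\varepsilon)$, so they lie in $[1/m,L/m]$ for small $\varepsilon$. Hence $v-u\in D(1/m)$ whenever $|v-u|\le L\varepsilon/m$. ∎

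For the classical ratio, a more economical argument gives explicit constants.

**Lemma 13 (Propagation at Ratio Two).** If $\kappa=2$ and $\varepsilon=2^{-10}$, then $F$ is $(3,24)$-propagating.

*Proof.* Here $L=3$, and we may assume $T=1$. Let $\sigma$ be a sum of $24$ elements of $D(1)$ with $|\sigma|\le\varepsilon$.

Order the summands so that every partial sum has magnitude at most $3\varepsilon$. To do so, take next a summand whose sign is opposite to that of the partial sum, or any summand if the partial sum is zero. When this is no longer possible, the partial sums move monotonically to $\sigma$.

Say that a number $d$ *occurs at* $x$ if $x$ and $x+|d|$ belong to $F$. We show by induction that the $i$-th partial sum occurs at some
$$x\in[\,1/2-(7i+1)\varepsilon,\ 1/2\,].$$
For $i\le24$, such an $x$ is at least $343/1024>1/3$. So the case $i=24$ gives $\sigma\in D(1/3)$. The case $i=0$ follows from fineness.

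Suppose that the current partial sum has magnitude $c$ and occurs at $x$. The next summand has some magnitude $d\le3\varepsilon$, and it occurs at some $u\ge1$ with $u+d\le3$. By fineness, there is a $w\in F$ with $u+2x-4\varepsilon\le w\le u+2x$. Then $u+d<w\le2u$. Hence $y=w-(u+d)$ and $y+d=w-u$ are values, and
$$2x-d-4\varepsilon\le y\le2x-d .$$
In particular, $x+c<y$ and $y+d\le2x$. So the four numbers
$$y-x-c,\qquad y-x,\qquad y+d-x-c,\qquad y+d-x$$
are values, and none exceeds $x$.

The outer two show that $c+d$ occurs at a position at least $x-4\varepsilon-(c+d)$. The inner two show that $c-d$ occurs at a position at least $x-4\varepsilon-\max(c,d)$. The next partial sum has magnitude $c+d$ or $|c-d|$, and this magnitude is at most $3\varepsilon$. It therefore occurs in $[x-7\varepsilon,\,x]$. ∎

**Lemma 14 (Counting).** Let $F$ be $(m,k)$-propagating, and let $j$ and $w$ be positive integers with $2j\le k$. If $S\subseteq jD(T)$ and $S\subseteq[-wL\varepsilon T,\,wL\varepsilon T]$, then
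$$|D(T/m)|\ge\frac{|S|}{wm}-1 .$$

*Proof.* Cut the interval into $2wm$ equal parts. One part contains $n\ge|S|/(2wm)$ elements of $S$. Their differences with the least of them, taken with both signs, are $2n-1$ elements of $2jD(T)$. Each has magnitude at most $L\varepsilon T/m$, so each lies in $D(T/m)$. ∎

### 4.2 The Thresholds

**Theorem 15 (Sharp Sterbenz Ratios).** Let $r\ge2$ and $\kappa>1$.

(a) If $\kappa\le\kappa_r$, then for every $\varepsilon>0$ there is a bounded $\varepsilon$-fine value set of rank $r$ with Sterbenz ratio $\kappa$.

(b) If $\kappa>\kappa_r$, then there is an $\varepsilon>0$, depending only on $r$ and $\kappa$, such that every bounded $\varepsilon$-fine value set with Sterbenz ratio $\kappa$ has rank less than $r$.

*Proof.* Part (a) follows from Lemma 3 and Theorem 4.

For (b), we may assume $\kappa\le2$. Apply Lemma 12 with $\alpha=1/(r-1)$. Take $c$, depending only on $r$, so large that $j=\lfloor k/2\rfloor$ satisfies
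$$j^{\,r-1}\ge4(2r)^r m. \tag{3}$$
In particular, $j\ge2r$.

Suppose that $F$ has rank at least $r$. Then so does $\Gamma(T)$ for all small $T$. Fix such a $T$, and put $D=D(T)$ and $n=|D|$. By Lemma 10, $\Gamma(T)$ is a free abelian group generated by $D$. Since $D$ is symmetric and contains $0$, we have $n\ge2r+1$.

Choose an injective homomorphism $\Gamma(T)\to\mathbb R^r$ whose image spans $\mathbb R^r$, and identify $D$ with its image. Then $D$ affinely spans $\mathbb R^r$, so it has a triangulation with at least $n-r\ge n/2$ simplices.

For a simplex with vertices $v_0,\dots,v_r$, consider the points $\sum c_iv_i$, where the $c_i$ are positive integers with sum $j$. These are $\binom{j-1}{r}$ distinct elements of $jD$. They lie in the interior of the $j$-fold dilate of the simplex, and different simplices have disjoint interiors. Hence
$$|jD|\ge\frac n2\binom{j-1}{r}\ge\frac n2\Big(\frac j{2r}\Big)^r .$$
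Lemma 14 with $S=jD$ and $w=j$, together with (3), gives $|D(T/m)|\ge2n-1>n$.

The same argument applies at $T/m$, $T/m^2$, and so on. The sizes $|D(T/m^i)|$ are therefore unbounded, which contradicts (2). ∎

For $r=2$, the theorem says that a ratio above $\varphi$ makes all values commensurable. This alone does not bound the significands. Kneser's theorem supplies the bound.

**Theorem 16 (Floating-Point Above the Golden Ratio).** For every $\kappa>\varphi$, there are an $\varepsilon>0$ and a polynomial $B$ with the following property. Every $N$-bounded $\varepsilon$-fine value set with Sterbenz ratio $\kappa$ is contained in a mixed-radix FP format with significand bound $B(N)$. For $\kappa=2$, one can take $\varepsilon=2^{-10}$ and $B(N)=2^{25}N^8$.

*Proof.* We may assume $\kappa\le2$. By Lemma 12 with $\alpha=1$ and $c=12$, we can fix $\varepsilon$ and $m\ge3$ so that $F$ is $(m,4j)$-propagating, where $j=3(m-1)$. For $\kappa=2$, Lemma 13 allows $\varepsilon=2^{-10}$ and $m=3$.

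Fix $T>0$, and put $g=\max D(T)$ and $n(T)=|D(T)|-1$. Let $A$ be the image of $D(T)$ in $Q=\Gamma(T)/2g\mathbb Z$. Then $A$ is symmetric, contains $0$, generates $Q$, and has $n(T)$ elements.

Let $S=2jD(T)\cap[-g,g]$. Any element of $jD(T)$ can be moved into $[-g,g]$ by adding an even number, at most $j$, of copies of $g$ or of $-g$. So $S$ meets every class in $jA$. It also contains both $g$ and $-g$, so $|S|\ge|jA|+1$. Lemma 14, applied with $2j$ summands and $w=1$, gives
$$n(T/m)\ge\frac{|jA|+1}{m}-2. \tag{4}$$
Let $H$ be the stabilizer of $jA$. We distinguish two cases.

*Case 1: $A+H$ contains at least three cosets of $H$.* Kneser's theorem gives $|jA|\ge\frac{2j+1}{3}|A+H|\ge\frac{6m-5}{3}\,n(T)$. By (4) and $m\ge3$,
$$n(T/m)\ge2n(T)-2-\frac{5n(T)/3-1}{m}\ge\frac{13}{9}n(T)-\frac53 .$$
Equivalently, $n(T/m)-\frac{15}4\ge\frac{13}9\big(n(T)-\frac{15}4\big)$.

*Case 2: $A+H$ consists of at most two cosets.* Since $A+H$ is symmetric and contains $H$, it is a subgroup. It contains the generating set $A$, so $A+H=Q$. As $jA=jA+H\supseteq A+H$, we get $jA=Q$. Thus $Q$ is finite, and $\Gamma(T)=q\mathbb Z$ with $q=2g/|Q|$. By (2) and (4), $|Q|\le mM^2$. Lemma 10 then gives $q\ge2\varepsilon T/(mM^2)$.

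Apply this dichotomy at the scales $T,T/m,T/m^2,\dots$ in turn. By Lemma 10, $n(T)-15/4\ge1/4$. So (2) forces Case 2 to occur at some scale $T/m^i$ with $(13/9)^i<4M^2$. Since $\Gamma(T)\subseteq\Gamma(T/m^i)$, we obtain $\Gamma(T)=q(T)\mathbb Z$ for some $q(T)>0$ with
$$\frac{T}{q(T)}\le\frac{m^{i+1}M^2}{2\varepsilon}.$$
The right side is bounded by a polynomial $B(N)$ that does not depend on $T$. For $\kappa=2$, we have $M=2N$ and $3<(13/9)^3$, so it is at most $3\cdot(16N^2)^3\cdot4N^2\cdot2^9<2^{25}N^8$.

If $T\le T'$, then $q(T')$ is an integer multiple of $q(T)$. Also, $T/B(N)\le q(T)\le(1+\varepsilon)T$. The distinct numbers $q(T)$ therefore form a two-sided sequence $(q_e)$ with integer ratios. Each positive $x\in F$ is an integer multiple of $q(x)$, and the multiplier is at most $B(N)$. ∎

The golden formats show that Theorem 16 is false for $\kappa=\varphi$.

## 5 Analysis of FastTwoSum

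We return to the guarantees verified in [6] and state them for an arbitrary value set.

**Definition 17 (FastTwoSum).** For $a,b\in F$ with $|a|\ge|b|$, FastTwoSum computes
$$s\leftarrow\circ_1(a+b),\qquad z\leftarrow\circ_2(s-a),\qquad t\leftarrow\circ_3(b-z),$$
where the $\circ_i$ are faithful roundings. Put $\delta=a+b-s$. We say that $F$ *supports* FastTwoSum if the following hold for all such inputs and all choices of the three roundings.

- **Exactness.** If $s$ is a nearest value to $a+b$, then $t=\delta$.
- **Faithfulness.** The output $t$ is a faithful rounding of $\delta$.

In a value set, $0$ is a faithful rounding only of itself. Faithfulness thus rules out any run with $t=0$ and $\delta\ne0$. This is the only consequence that our converse results use.

**Lemma 18 (Faithfulness Implies Sterbenz's Lemma).** A bounded value set with the faithfulness property has Sterbenz ratio $2$.

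*Proof.* We first prove a claim. Let $a,b\in F$ satisfy $a\ge|b|$, and let $s\le2a$ be a faithful rounding of $a+b$. Then $s-a\in F$.

Suppose not, and let $z$ be the neighbor of $s-a$ on the side of $b$. Both $s-a$ and $b$ lie in $[-a,a]$, so $|z|\le a$. The number $a+z$ differs from $s$ and lies between $s$ and $a+b$, so $s$ is a faithful rounding of it. FastTwoSum on $(a,z)$ can then compute $s$, $z$, and $0$ in turn, although the error is nonzero. This proves the claim.

Now suppose that $x,y\in F$ satisfy $0<x<y\le2x$ and $y-x\notin F$. Let $b_1<b_2$ be the neighbors of $y-x$, and put $g=b_2-b_1$. Note that $0<b_1<b_2\le x$. For $u\in F$ with $u\ge b_2$, the claim has two consequences.

1. If $F$ meets $(u+b_1,u+b_2)$, then $u+b_2\in F$. Indeed, $\mathrm{RD}(u+b_2)-u$ is a value in $(b_1,b_2]$.
2. If $F$ meets $(u-b_2,u-b_1)$, then $u-b_1\in F$. Indeed, $u-\mathrm{RD}(u-b_1)$ is a value in $[b_1,b_2)$.

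The first with $u=x$ gives the value $x+b_2\in(y,y+g)$. The second with $u=y$ gives the value $y-b_1\in(x,x+g)$. Next, the first with $u=y-b_1$ gives $y+g\in F$, and the second with $u=x+b_2$ gives $x+g\in F$.

The pair $(x+g,y+g)$ satisfies the same assumptions as $(x,y)$ and has the same difference. So $F$ contains $x+ig$ for all $i\ge0$, which contradicts boundedness. ∎

Lemma 18 and Theorem 16 together give the following.

**Theorem 19 (FastTwoSum at High Precision).** An $N$-bounded, $2^{-10}$-fine value set with the faithfulness property is contained in a mixed-radix FP format with significand bound $2^{25}N^8$.

**Logarithmic systems.** At low precision there are exceptions. For $\beta>1$, let $\mathcal L_\beta=\{0\}\cup\{\pm\beta^k:k\in\mathbb Z\}$. A signed one-bit P3109 format with its exponent limits removed is $\mathcal L_2$. Let $\rho$ be the plastic number, the real root of $\rho^3=\rho+1$.

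**Theorem 20 (Three Logarithmic Systems).** $\mathcal L_\beta$ supports FastTwoSum if and only if $\beta\in\{2,\varphi,\rho\}$.

*Proof.* *Necessity.* If $\beta>2$, the inputs $a=b=1$ allow $s=\beta$, $z=1$, and $t=0$, which violates faithfulness. So $\beta\le2$. Let $n\ge1$ be the largest integer with $\beta^n\le2$. By Lemma 18, $\beta^i-1$ is a power of $\beta$ for $1\le i\le n$.

Suppose that $n=1$. Then $\beta>\sqrt2$, and $\beta^k(\beta-1)=1$ for some $k\ge0$. Since $2\sqrt2(\sqrt2-1)>1$, we have $k\le2$. The cases $k=0$ and $k=1$ give $2$ and $\varphi$. The case $k=2$ gives $\beta\approx1.466$. There the inputs $a=b=1$ allow $s=\beta^2\approx2.148$, $z=1$, and $t=0$, which again violates faithfulness.

Suppose that $n\ge2$. The quotient $(\beta^n-1)/(\beta^{n-1}-1)$ is a power of $\beta$ greater than $\beta$. It is not $\beta^2$, since that would give $\beta^n=\beta+1>2$. So it is at least $\beta^3$, which rearranges to
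$$\beta^n\le\beta+\frac1{\beta+1}. \tag{5}$$
If $n=2$, the quotient is $\beta+1$, and $\beta+1\le1+\sqrt2<2^{4/3}<\beta^4$. Hence $\beta+1=\beta^3$ and $\beta=\rho$. If $n\ge3$, then (5) gives $\beta^3-\beta\le1/(\beta+1)$, which forces $\beta<1.2$. But then (5) yields the contradiction
$$2<\beta^{n+1}\le\beta^2+\frac{\beta}{\beta+1}<1.99 .$$

*Sufficiency.* Let $J$ be $1$, $2$, or $3$ for $\beta=2$, $\varphi$, or $\rho$, respectively. Then $\beta^J\ge2$. The set $\mathcal L_\beta$ has Sterbenz ratio $\beta^J$. This is clear for $\beta=2$, and otherwise it follows from
$$\varphi-1=\varphi^{-1},\quad \varphi^2-1=\varphi,\qquad \rho-1=\rho^{-4},\quad \rho^2-1=\rho^{-1},\quad \rho^3-1=\rho .$$

The case $a=0$ is trivial, so by scaling and symmetry we assume $a=1$. If $b\le-1/2$, the sum is exact and $t=0$. Otherwise $\beta^{-J}\le s\le\beta^J$, so $z=s-1$ exactly. Thus $t$ is a faithful rounding of $b-z=\delta$.

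It remains to show that $\delta\in\mathcal L_\beta$ when $s$ is nearest. If $s=1$, then $\delta=b$. Otherwise the inequality $|b-z|=|\delta|\le|b|$ shows that $z$ has the sign of $b$ and that $|z|\le2|b|$. The two gaps adjacent to $s$ have ratio $\beta\le2$. So $|\delta|$ is at most the smaller gap, which is at most $|z|$. Hence $|b|\le2|z|$, and the Sterbenz ratio gives $b-z\in\mathcal L_\beta$. ∎

The set $\mathcal L_\rho$ is bounded, has rank three, and has Sterbenz ratio $2$. Theorems 15(b), 16, and 19 therefore all need a precision hypothesis. Saturation separates the two irrational bases.

**Theorem 21 (Overflow Error).** Restrict $\mathcal L_\beta$ to the values of magnitude at most $M_{hi}$, a power of $\beta$, and clamp larger results to $\pm M_{hi}$. Let $a,b$ be values with $|a|\ge|b|$ and $|a+b|>M_{hi}$. If $\beta\in\{2,\varphi\}$, then FastTwoSum returns $t=a+b-s$. If $\beta=\rho$, then $a+b-s$ need not be representable.

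*Proof.* We may assume $M_{hi}=1$ and $a\ge b>0$, so that $s=1$. If $a=1$, then $z=0$ and $t=b$. For $\beta=2$ there is no other case. For $\beta=\varphi$, the only other case is $a=b=\varphi^{-1}$. There $z=\varphi^{-2}$ and $t=\varphi^{-3}$ are both computed exactly.

For $\beta=\rho$, take $a=b=\rho^{-1}$. The error $2\rho^{-1}-1\approx0.510$ lies strictly between $\rho^{-3}\approx0.430$ and $\rho^{-2}\approx0.570$. ∎

## 6 Related Work

The exactness properties studied here go back to Dekker [7] and Sterbenz [17]. Boldo, Graillat, and Muller [3] analyze FastTwoSum under faithful roundings, and Park, Lim, and Nagarakatte [16] give wider conditions for its exactness under such roundings. Gao and Baidoo [10] revisit Dekker's system, including overflow by clipping. Flocq [4] treats generic formats whose precision may vary with the exponent. All these works start from an integer radix, so their value sets have rank one. Lange and Rump [12] allow rounding to arbitrary sets of reals, with the aim of bounding summation errors.

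Closest to this paper is FLoPS [6]. Its treatment of $P=1$ prompted our question, and its FastTwoSum theorems are the models for Definition 17 and Theorem 21. We know of no earlier arbitrarily precise bounded value set of rank above one with error-free addition, and of no earlier occurrence of the thresholds $\kappa_r$.

Positional notation in base $\varphi$ is due to Bergman [2], and Di Gianantonio [8] uses it for exact real computation. Vasilev's GoldenFloat [18] uses $\varphi$ to choose the field widths of an FP family, and proposes accumulation through Lucas numbers. The golden format differs from these in being defined by a bound on the algebraic norm.

Aarts, Fokkink, and Kruijtzer [1] proved that $\varphi$ and $\rho$ are the only numbers $\beta>1$ for which $\beta+1$ and $\beta-1$ are both powers of $\beta$. Their theorem is a close relative of Theorem 20 and could replace the case $n\ge2$ in its proof.

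Our tools come from number theory. Norm formats are variants of Meyer's cut-and-project sets [15] in which the window shrinks as the magnitude grows. Lemma 3 is the classical argument for norm-form lattices [5]. Lemma 6 parallels known results on distances in golden cut-and-project sets with a fixed window [13]. Counting sums through a triangulation, as in Theorem 15, is a method used by Matolcsi and Ruzsa [14].

## 7 Conclusion

Error-free addition does not require a common unit in the last place, since the golden formats provide it at arbitrarily high precision. What incommensurable values cost is the range of exact subtraction. Among bounded value sets of arbitrarily high precision, the best Sterbenz ratio at rank $r\ge2$ is exactly $\kappa_r$, and any ratio above $\varphi$ forces containment in a mixed-radix FP format. At low precision, the one-bit P3109 formats have exactly two logarithmic relatives that support FastTwoSum.

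Several questions remain open. We have not optimized the constant $2^{-10}$ or the significand bound. Theorem 19 uses all faithful roundings, and we do not know whether exactness under round-to-nearest alone suffices for arbitrary bounded value sets. We have also not studied encodings, finite exponent ranges, or the hardware cost of norm formats.
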